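\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[width=15.5cm,height=22cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sech}{\operatorname{sech}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Spectral decomposition of self-similar and quasiperiodic\\
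hermitian matrices in polylogarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hermitian matrices of huge order $n$ that have short descriptions, such as the laplacian matrices of cycles with structured weights.
We ask for a spectral decomposition with backward error $2^{-p}$, at a cost polynomial in $p$ and in the length of the description.
Any single eigenvalue and any single entry of the orthonormal eigenbasis must be found by a deterministic algorithm, and the change to this basis must be done by a quantum circuit.
First, we prove that this is possible for hierarchically semiseparable matrices of polynomial rank and depth, whenever the generators, the determinants and the boundary resolvents of their sections can be evaluated at such a cost.
No spectral gaps are required.
Second, we apply this criterion to recursively defined matrices, to Toeplitz matrices with computable bounded piecewise analytic symbols, and to banded quasiperiodic matrices with trigonometric polynomial coefficients and one frequency whose partial quotients are computable and grow polynomially.
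In particular, for a quadratic irrational frequency and any rational coupling, the finite sections of the almost Mathieu operator can be exponentially fast-forwarded, and the distance from a point to the spectrum of this operator is computable in time polynomial in the number of digits.
Third, for a two-level analog of the cycle with one weighted edge, we show that computing one eigenvalue is PSPACE-hard.

\medskip
\textbf{Keywords}: eigenvalue, laplacian matrix, weighted cycle, Toeplitz matrix, quasiperiodic Jacobi matrix, matrix-less method, fast-forwarding.

\medskip
\textbf{Mathematics Subject Classification (2020)}: 65F15, 15B05, 05C50, 47B36, 68Q12, 68Q17.
\end{abstract}

\tableofcontents

\section{Introduction}

Given $n\ge3$ and real numbers $w_1,\dots,w_n$, consider the cycle in which the edge from $j$ to $j+1$ (modulo $n$) carries the weight $w_j$.
Let $L_w$ be its laplacian matrix. For $n=5$,
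\[
L_w=\begin{bmatrix}
w_5+w_1&-w_1&0&0&-w_5\\
-w_1&w_1+w_2&-w_2&0&0\\
0&-w_2&w_2+w_3&-w_3&0\\
0&0&-w_3&w_3+w_4&-w_4\\
-w_5&0&0&-w_4&w_4+w_5
\end{bmatrix}.
\]
For $w=(1,\dots,1,1)$ and $w=(1,\dots,1,0)$, the discrete Fourier and cosine transforms diagonalize $L_w$.
Each eigenvalue and each component of an eigenvector is then obtained without forming the matrix, and the heat, wave and Schr\"odinger equations decouple.

Grudsky, Maximenko and Soto-Gonz\'alez~\cite{GMS2022} treated $w=(1,\dots,1,\alpha)$ with $0<\alpha<1$.
They have closed formulas for only half of the eigenvalues, but they obtain each of the others from a scalar equation by Newton's method, and they write down the eigenvectors.
So the main computational benefit of an explicit transform survives when the transform is lost.
Our purpose is to find out how far this phenomenon extends.

Individual eigenvalues of Toeplitz matrices are usually studied through asymptotic formulas, under hypotheses on the shape of the symbol; see~\cite{BBGM2015} for simple-loop symbols and~\cite{W2026} for Fisher--Hartwig symbols.
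The matrix-less methods~\cite{BES2022} rest on such formulas.
For banded Toeplitz matrices, Bini and Pan~\cite{BP1988} evaluate the characteristic polynomial with a number of arithmetic operations logarithmic in $n$.

The Fourier and cosine transforms have one more special property: they are realized by quantum circuits of size polynomial in $\log n$~\cite{NC2000,KR2001}.
This allows one to apply $e^{itA}$ at a cost polynomial in $\log t$ rather than in $t$, which is called exponential fast-forwarding~\cite{AA2017,GSS2021}.
The published examples that we know rely on an exact solution; they include circulant matrices~\cite{Q2016}, the harmonic oscillator~\cite{JISBJ2025} and representations of $SU(m)$~\cite{IJJS2026}.
For Toeplitz matrices, product formulas are studied in~\cite{G2026}.

We show that neither an exact solution nor an asymptotic formula is needed.
It suffices to be able to evaluate, for the sections of the matrix, the determinant and a few entries of the resolvent (Theorem~\ref{thm:criterion}).
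We verify this for self-similar matrices, such as $L_w$ with weights following the Fibonacci word, and for quasiperiodic ones, such as $L_w$ with $w_j=2+\cos(2\pi j\theta)$ and $\theta$ the golden mean.
The quasiperiodic case is the least expected, because no two sections need be equal and the eigenvectors may be extended, critical or localized.
It rests on a uniform polylogarithmic estimate for the eigenvalue counting function (Theorem~\ref{thm:counting}).
Related estimates for determinants were proved by Goldstein and Schlag~\cite{GS2008} when the Lyapunov exponent is positive; we need no such hypothesis.
The rigorous general algorithms known to us for the spectra of such operators, e.g.~\cite{HMT2024}, process sections whose size is a power of the inverse error.

Several of our tools are borrowed.
The matrix format is the hierarchically semiseparable one~\cite{CGP2006}, and rational functions of such matrices are computed in~\cite{CKR2024}, in time linear in $n$.
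Processing each repeated part of a graph only once goes back to~\cite{LW1988}.
Splitting off the nearly pure modes of a projection, block by block, is an idea of Fishman and White~\cite{FW2015}.
Preparing an eigenvector and then erasing its label is the scheme of~\cite{JISBJ2025}.
Renormalization along continued fractions is standard for cocycles~\cite{AK2006}, and averaging over dyadic grids is taken from~\cite{GJ1982}.

The results are stated in Section~\ref{sec:main}.
The proofs are in Section~\ref{sec:gluing} (self-similar matrices), Section~\ref{sec:localization} (eigenvalues), Sections~\ref{sec:bases} and~\ref{sec:whole} (eigenvectors and circuits), Section~\ref{sec:toeplitz} (Toeplitz matrices), Sections~\ref{sec:counting} and~\ref{sec:renorm} (quasiperiodic matrices), and Section~\ref{sec:twolevel} (two-level matrices).
We do not optimize the degrees of the polynomial bounds, and we report no numerical experiments.

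\section{Main results}\label{sec:main}

A \emph{family} is a set of hermitian matrices, each specified by a binary string called the input.
Integers such as the order $n$ and the indices $i,j$ are written in binary.
``Polynomial'' means polynomial in the length of the input, in the lengths of the other arguments, and in the precision parameter $p$.
A quantity is \emph{computable} if a deterministic algorithm approximates it within $2^{-p}$ in polynomial time.
It is \emph{moderate} if the logarithm of its size has a polynomial upper bound.
We use the operator norm, and $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $A$.

\begin{defn}\label{def:fast}
A family has a \emph{fast spectral decomposition} if for each of its matrices $A$ and each $p$ there are a unitary matrix $U$ and rational numbers $\mu_1\le\dots\le\mu_n$ such that
\[
\|A-U\diag(\mu_1,\dots,\mu_n)U^*\|\le2^{-p},
\]
and the following tasks are solved in deterministic polynomial time:
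\begin{itemize}
\item[(a)] given $j$, find $\mu_j$ (by Weyl's inequality, $|\mu_j-\lambda_j|\le2^{-p}$);
\item[(b)] given $i$ and $j$, find $U_{ij}$ within $2^{-p}$;
\item[(c)] construct a quantum circuit $\mathcal U$ of one- and two-qubit gates, with auxiliary qubits, such that $\|\mathcal U(\psi\otimes|0\rangle)-(U\psi)\otimes|0\rangle\|\le2^{-p}\|\psi\|$ for every $\psi$ in $\bC^n$.
\end{itemize}
\end{defn}

A \emph{hierarchy} of width $k$ for $A$ is a binary tree whose nodes are intervals of $\{1,\dots,n\}$.
The root is the whole set, the leaves are the singletons, and every other node $v$ is split into two children $v_1,v_2$.
Each node carries a hermitian matrix $A_v$ of order $|v|$ and a $|v|\times k$ matrix $X_v$.
The root carries $A$, and
\begin{equation}\label{eq:hier}
A_v=(A_{v_1}\oplus A_{v_2})+Y_vB_vY_v^*,\qquad X_v=Y_vR_v,\qquad Y_v\eqdef X_{v_1}\oplus X_{v_2},
\end{equation}
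where $B_v$ is hermitian of order $2k$ and $R_v$ is of size $2k\times k$.
The \emph{generators} are $B_v,R_v$ at the inner nodes and $A_v,X_v$ at the leaves.
We denote the height of the tree by $s$, so $n\le2^s$.
For nonreal $z$, put
\[
M_v(z)\eqdef X_v^*(A_v-z)^{-1}X_v,\qquad u_v(z)\eqdef\log|\det(A_v-z)|.
\]

\begin{defn}
A family is \emph{accessible} if its matrices have hierarchies with $s$ and $k$ polynomial and with the following properties.
Given the path from the root to a node $v$, the endpoints of $v$ can be found in polynomial time, the generators at $v$ are computable, and $M_v(z)$ and $u_v(z)$ are computable for nonreal $z$ in $\mathbb Q(i)$.
\end{defn}

\begin{thm}[criterion]\label{thm:criterion}
Every accessible family has a fast spectral decomposition.
\end{thm}

We apply this criterion to three classes.

\emph{Self-similar matrices.}
The input is a list of types, with generators over $\mathbb Q(i)$ of a common width.
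Each type is either a leaf or is obtained by~\eqref{eq:hier} from two earlier types, and $A$ is the last type.
Examples are the banded Toeplitz matrices and the laplacians of graphs built by a list of the following steps: take the disjoint union of two earlier graphs with marked vertices, add weighted edges between marked vertices, and keep at most $k$ marks.
In this way one obtains complete binary trees, Hanoi graphs, graphs with edges subdivided into exponentially many parts, and cycles whose weights form the Fibonacci or Thue--Morse word, or any other word defined by a short list of concatenations.

\emph{Toeplitz matrices.}
Fix a real function $f$ and a partition of $[0,2\pi]$ into finitely many intervals with computable endpoints.
We call $f$ \emph{effectively piecewise analytic} if each interval is a diagonal of an open rhombus in $\bC$ to which $f$ extends as a bounded holomorphic function, and if this extension can be evaluated within $2^{-p}$ in polynomial time at the points whose distance from the boundary is at least $2^{-p}$.
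Jumps and factors $|x-x_0|^a$ with rational $a\ge0$ are allowed.
The input is $n$, and the matrix is $T_n(f)=[f_{i-j}]_{i,j=1}^n$, where $f_m$ are the Fourier coefficients of $f$.

\emph{Quasiperiodic matrices.}
Let $d,g\ge1$, and let $a_0,\dots,a_d$ be $1$-periodic trigonometric polynomials of degree at most $g$, with $a_0$ real.
Let $H(x)$ be the hermitian operator on $\ell^2(\bZ)$ of bandwidth $d$ with
\[
H(x)_{j,j+r}=a_r(x+j\theta)\qquad(0\le r\le d),
\]
and let $H_n(x)$ be its section with indices $0,\dots,n-1$.
The almost Mathieu operator has $d=1$, $a_1=1$ and $a_0(x)=2\lambda\cos(2\pi x)$.
We write $\theta=[0;c_1,c_2,\dots]$ and denote by $q_0=1,q_1,q_2,\dots$ the denominators of the convergents.
The input consists of $n$, a rational $x$, the full list of the coefficients of the $a_r$ in $\mathbb Q(i)$, and a rational $\theta=[0;c_1,\dots,c_K]$ whose partial quotients are written \emph{in unary}.
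Alternatively, $\theta$ may be a fixed \emph{tame} irrational number.
This means that $c_i$ is bounded by a polynomial in $i$ and can be found in time polynomial in $i$.
Quadratic irrationals are tame, and almost every $\theta$ satisfies the growth condition.

\begin{thm}[three classes]\label{thm:classes}
Each of the following families has a fast spectral decomposition:
\begin{itemize}
\item[(i)] the self-similar matrices;
\item[(ii)] the matrices $T_n(f)$, for a fixed effectively piecewise analytic $f$;
\item[(iii)] the quasiperiodic matrices $H_n(x)$, with a rational frequency given as above or with a fixed tame frequency.
\end{itemize}
This remains true after adding any hermitian matrix over $\mathbb Q(i)$ whose nonzero entries are listed in the input.
\end{thm}

The last sentence covers corner perturbations, periodic boundary conditions, and weighted edges in arbitrary positions.

\begin{cor}[Schr\"odinger, wave and heat equations]\label{cor:evolution}
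For a family with a fast spectral decomposition and rational $t$ written in binary, one can construct in polynomial time a quantum circuit for $e^{itA}$ with error $2^{-p}$.
If $A\ge0$, the same is true for $e^{it\sqrt A}$ and, when $t\ge0$, for a unitary matrix with upper left block $e^{-tA}$.
\end{cor}

Let $N_\ell(x,E)$ be the number of eigenvalues of $H_\ell(x)$ that are less than $E$.

\begin{thm}[counting function]\label{thm:counting}
Let the continued fraction of $\theta$ begin with $c_1,\dots,c_K$, and put $\sigma\eqdef c_1+\dots+c_K$.
For $1\le\ell\le q_K$ and all real $x,x',E$,
\[
|N_\ell(x,E)-N_\ell(x',E)|\le(8g\sigma+4d)\log_2(2\ell).
\]
\end{thm}

For bounded partial quotients, the right-hand side is $O(\log^2(2\ell))$ with a suitable $K$.
It does not depend on the size of the coefficients.

\begin{cor}[spectrum of the infinite matrix]\label{cor:spectrum}
Fix $a_0,\dots,a_d$ with computable coefficients and a tame $\theta$.
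Then the distance from a rational $E$ to the spectrum of $H(0)$ can be found within $2^{-p}$ in time polynomial in $p$ and in the length of $E$.
\end{cor}

Our last result shows that the theory does not extend to two levels, unless $\mathrm P=\mathrm{PSPACE}$.
Fix a finite set $\Sigma$.
A \emph{rule} assigns to each $\tau$ in $\Sigma$, and to each pair of answers to the questions ``$x=0$?'' and ``$y=0$?'', either nothing or a triple $(\tau',a,b)$ in $\Sigma\times\{-1,0,1\}^2$.
It defines a graph $\Gamma_n$ on $\Sigma\times\bZ_n\times\bZ_n$, in which $(\tau,x,y)$ is joined to its \emph{successor} $(\tau',x+a,y+b)$.
The laplacian of $\Gamma_n$ is a two-level block circulant matrix, modified only near the lines $x=0$ and $y=0$.

\begin{thm}[two levels]\label{thm:hard}
There is a fixed rule for which the following problem is PSPACE-hard under polynomial-time Turing reductions.
Given $n$ and $j$ in binary, $p$ in unary, and one additional edge of weight $\alpha\in\{0,1\}$, find within $2^{-p}$ the $j$th laplacian eigenvalue of $\Gamma_n$ with this edge.
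\end{thm}

\section{Gluing formulas and self-similar matrices}\label{sec:gluing}

We use freely the standard algorithms for explicit matrices of polynomial order, in fixed-point arithmetic with polynomially many digits.
They give inverses and polar factors when the smallest singular value has a moderate inverse, and square roots of nonnegative matrices.
They also give, with any prescribed backward error $2^{-p}$, hermitian eigendecompositions (Jacobi's method) and factorizations of unitary matrices into plane rotations and phases (Givens' method).

\begin{remark}\label{rem:approx}
Suppose that, given $A$ and $p$, one can produce in polynomial time the input of a matrix $A'$ with $\|A-A'\|\le2^{-p}$, taken from a family with a fast spectral decomposition.
Then the matrices $A$ also have a fast spectral decomposition: apply Definition~\ref{def:fast} to $A'$, with $p+1$ in both places.
\end{remark}

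\begin{lem}[gluing]\label{lem:gluing}
Let $D$ and $B$ be hermitian and $z$ be nonreal.
Put $G\eqdef(D+YBY^*-z)^{-1}$, $G_0\eqdef(D-z)^{-1}$ and $M\eqdef Y^*G_0Y$.
Then $(I+BM)^{-1}=I-BY^*GY$, and
\begin{equation}\label{eq:woodbury}
GY=G_0Y(I+BM)^{-1},\qquad G=G_0-G_0Y(I+BM)^{-1}BY^*G_0.
\end{equation}
In particular, if~\eqref{eq:hier} holds and $M=M_{v_1}(z)\oplus M_{v_2}(z)$, then
\begin{equation}\label{eq:glue}
M_v=R_v^*M(I+B_vM)^{-1}R_v,\qquad u_v=u_{v_1}+u_{v_2}+\log|\det(I+B_vM)|.
\end{equation}
\end{lem}

\begin{proof}
The resolvent identity gives $G_0Y=GY(I+BM)$.
Hence $(I-BY^*GY)(I+BM)=I$, and the first formula in~\eqref{eq:woodbury} follows.
For the second one, use $G=G_0-GYBY^*G_0$.
Finally, $\det(I+G_0YBY^*)=\det(I+BM)$.
\end{proof}

If $\|B_v\|$, $\|R_v\|$, $\|Y_v\|$ and $|\Im z|^{-1}$ are at most $b$, with $b\ge2$, then $\|M\|\le b^3$ and $\|(I+B_vM)^{-1}\|\le1+b^4$.
So one application of~\eqref{eq:glue} multiplies small absolute errors by at most $kb^{O(1)}$.
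In a hierarchy with polynomial height and moderate generators, all $\|X_v\|$ and $\|A_v\|$ are moderate, by induction.
Therefore polynomially many applications of~\eqref{eq:glue} lose only polynomially many digits.

\begin{prop}\label{prop:selfsimilar}
The self-similar matrices are accessible, even if their generators are only computable.
An accessible family remains accessible after adding a hermitian matrix with listed nonzero entries.
\end{prop}

\begin{proof}
In a self-similar matrix, $|v|$, $M_v$ and $u_v$ depend only on the type of $v$.
We apply~\eqref{eq:glue} once for each type.

For the second claim, let $i_1,\dots,i_l$ be the indices of the nonzero rows of the added matrix.
Append to each $X_v$ the restrictions to $v$ of the coordinate vectors $e_{i_1},\dots,e_{i_l}$.
Extend $B_v$ by zeros and $R_v$ by two stacked identity matrices.
The added matrix can then be absorbed in the generator at the root.
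If $v$ contains none of the indices, then $u_v$ is unchanged and $M_v$ is padded with zeros.
At most $l(s+1)$ other nodes remain, and we treat them by~\eqref{eq:glue}, from the leaves upwards.
\end{proof}

\section{Eigenvalues' localization}\label{sec:localization}

In Sections~\ref{sec:localization}--\ref{sec:whole}, $A$ belongs to an accessible family, and $b$ is a moderate power of $2$ with $b\ge2$ and $\|A\|\le b/2$.
Let $N(E)$ be the number of eigenvalues of $A$ less than $E$.
The next lemma is the usual trapezoidal approximation of the sign function; see~\cite{S1993}.

\begin{lem}[rational filter]\label{lem:filter}
Let $0<\eta,\delta<1/2$.
There is a real rational function $r_0(t)=\frac12+\sum_\nu\xi_\nu/(t-z_\nu)$ such that $-\delta\le r_0\le1+\delta$ on $\bR$ and
\[
|r_0(t)-\mathbf 1_{t<0}|\le\delta\qquad(\eta\le|t|\le3b).
\]
The number of poles and the logarithms of $|\xi_\nu|$, $|z_\nu|$ and $|\Im z_\nu|^{-1}$ are bounded above by a polynomial in $\log(b/(\eta\delta))$, and $\xi_\nu$ and $z_\nu$ are computable.
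\end{lem}

\begin{proof}
Put $r_0\eqdef(1-\varphi)/2$, where
\[
\varphi(t)\eqdef\frac h\pi\sum_{|\nu|\le L}e^{\nu h}\left(\frac1{t-ie^{\nu h}}+\frac1{t+ie^{\nu h}}\right),\qquad 0<h\le1.
\]
This function is odd.
For $t=e^y$ it equals $\frac h\pi\sum_{|\nu|\le L}\sech(\nu h-y)$.
By Poisson summation, the sum over all integers $\nu$ gives $1+O(e^{-\pi^2/h})$.
All terms are positive, and the omitted ones contribute $O(e^{|y|-Lh})$.
Take $1/h$ of order $\log(1/\delta)$ and $Lh$ of order $\log(b/(\eta\delta))$.
\end{proof}

We have $\tr(A_v-z)^{-1}=-(\partial_{\operatorname{Re}z}-i\partial_{\Im z})u_v(z)$.
The second derivatives of $u_v$ are bounded by $n|\Im z|^{-2}$, so this trace is computable by finite differences.
The trace and $M_v$ have moderate Lipschitz constants in $z$, so we can also evaluate them at the computable points $E+z_\nu$.
Thus $\tr r_0(A_v-E)$ is computable.

\begin{prop}[separating points]\label{prop:separating}
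Let $I\subset[-2b,2b]$ be an interval with rational endpoints.
In polynomial time one can find a rational $E$ in $I$ whose distance from the spectrum of $A$ is at least $5^{-s-1}|I|/2$, together with $N(E)$.
\end{prop}

\begin{proof}
Take $\delta=1/(8n)$ in Lemma~\ref{lem:filter}, compute $\tr r_0(A-e)$ within $1/8$, and round it.
We get an integer $\widetilde N(e)$ with
\begin{equation}\label{eq:approxcount}
N(e-\eta)\le\widetilde N(e)\le N(e+\eta).
\end{equation}
Divide $I$ into five equal half-open parts.
Let $e_1,e_3,e_5$ be the midpoints of the first, third and fifth parts, and let $\eta\le|I|/10$.
The numbers of eigenvalues in the second and fourth parts are at most $\widetilde N(e_3)-\widetilde N(e_1)$ and $\widetilde N(e_5)-\widetilde N(e_3)$, respectively.
The sum of these two bounds is at most the number of eigenvalues in $I$.
So the part with the smaller bound contains at most half of the eigenvalues of $I$.
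After $s+1$ such steps we reach an interval without eigenvalues.
Let $E$ be its midpoint.
Then~\eqref{eq:approxcount} with a small $\eta$ gives $N(E)$.
\end{proof}

\section{Orthonormal bases of the spectral subspaces}\label{sec:bases}

The dimension of a spectral subspace can be exponentially large, and we can visit only polynomially many nodes of the tree.
We therefore construct a basis whose part belonging to a node can be found without visiting all the descendants of that node.

\begin{prop}[adapted basis]\label{prop:basis}
Let $E<E'$ be rational points of $[-2b,2b]$, at distance at least $\eta$ from the spectrum of $A$.
Let $\Pi$ be the spectral projection for $(E,E')$, let $o$ be its rank, and let $0<\eps<1/2$.
There is a unitary matrix $W$ such that
\begin{equation}\label{eq:adapted}
\|\Pi W-W(I_o\oplus0)\|\le\eps.
\end{equation}
Its entries, and a quantum circuit for it, are obtained with error $\eps$ at a cost polynomial also in $\log(1/(\eta\eps))$.
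The numbers $E$ and $E'$ may be supplied to the circuit in a control register.
\end{prop}

We divide the proof into three lemmas.
Vectors indexed by a node are extended by zero when necessary.
The constants in $O(\cdot)$ are absolute.
Let $\beta$ be a power of $2$ of order $c\,\eps/(n(s+1))$, with a sufficiently small absolute constant $c$.

For a node $v$, let $\Pi_v$ be the diagonal block of $\Pi$ on $v$, and let $C_v$ be the block with rows in $v$ and columns outside $v$.
Since $\Pi^2=\Pi$,
\[
J_v\eqdef C_vC_v^*=\Pi_v-\Pi_v^2.
\]
For a node of depth $e$ we will choose a threshold $\gamma_v$ in $[\beta^{2e+2},2\beta^{2e+2}]$.
Let $\cK_v$ be the spectral subspace of $J_v$ for $(\gamma_v,\infty)$, and let $P_v$ be the orthogonal projection of $\bC^v$ onto it.
Then
\begin{equation}\label{eq:K}
\Pi_v\cK_v\subset\cK_v,\qquad
\|(I-P_v)C_v\|\le\gamma_v^{1/2},\qquad
\cK_v\ni x\ \Longrightarrow\ x=C_vy\ \text{ with }\ \|y\|\le\gamma_v^{-1/2}\|x\|.
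\end{equation}
At the root, $\cK_v=\{0\}$.
Given isometries $Q_v$ with ranges $\cK_v$, we put $V_v\eqdef Q_{v_1}\oplus Q_{v_2}$ for an inner node and $V_v\eqdef[1]$ for a leaf.

\begin{lem}[local data]\label{lem:local}
The thresholds $\gamma_v$ and the isometries $Q_v$ can be chosen so that $m_v\eqdef\dim\cK_v$ is polynomial and the following data are found from $v$ in polynomial time:
the number $m_v$; the matrices $V_v^*Q_v$, $V_v^*\Pi V_v$ and $Q_v^*\Pi Q_v$, within $O(\beta)$; and $\tr\Pi_v$, within $O(\beta)$.
\end{lem}

\begin{proof}
Put $\delta\eqdef c\beta^{2s+3}/n$.
The difference of two translates of the filter from Lemma~\ref{lem:filter} is a real rational function $r$ with $\|r(A)-\Pi\|\le\delta$.
Its poles $z_\nu$ are simple, and their set is closed under conjugation.
For each node $w$, let
\[
Z_w\eqdef\bigl[(A_w-z_\nu)^{-1}X_w\bigr]_\nu .
\]
This matrix has a polynomial number $\kappa$ of columns.
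Notice that $\delta$ was chosen before $\kappa$.

\emph{Computable quantities.}
The blocks of $Z_w^*Z_w$ and $Z_w^*r(A_w)Z_w$ are linear combinations of first and second divided differences of $M_w$.
If some of the points coincide, we move them apart by an exponentially small amount; the products of resolvents have moderate Lipschitz constants.
So both matrices are computable.
By~\eqref{eq:woodbury}, $Z_v$ equals $Z_{v_1}\oplus Z_{v_2}$ times a computable matrix.

Let $\cF$ consist of $v$, its sibling, and the siblings of its ancestors.
These nodes form a partition of $\{1,\dots,n\}$ into at most $s+1$ parts.
Iterating~\eqref{eq:hier} gives $A=\bigoplus_{w\in\cF}A_w+YBY^*$, with $Y=\bigoplus_{w\in\cF}X_w$ and a computable $B$.
By~\eqref{eq:woodbury},
\begin{equation}\label{eq:frontier}
r(A)=\bigoplus_{w\in\cF}r(A_w)+Z\Omega Z^*,\qquad Z\eqdef\bigoplus_{w\in\cF}Z_w,
\end{equation}
with a computable $\Omega$.
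The same holds if $v$ is replaced in $\cF$ by its two children.
Consequently, $Z^*Z$ and $Z^*r(A)Z$ are computable for both partitions.
So is the trace of the diagonal block of $r(A)$ on $v$, which approximates $\tr\Pi_v$ within $n\delta$.

\emph{Choice of $\gamma_v$ and $Q_v$.}
Let $\widetilde C_v$ be the block of $r(A)$ corresponding to $C_v$.
By~\eqref{eq:frontier}, $\widetilde C_v\widetilde C_v^*=Z_v\Xi Z_v^*$ with a computable nonnegative $\Xi$.
Put $\Phi\eqdef Z_v\Xi^{1/2}$.
Then $\|\Phi\Phi^*-J_v\|\le3\delta$, and the matrix $\Phi^*\Phi$ of order $\kappa$ is computable.
We diagonalize $\Phi^*\Phi$ with a backward error much smaller than $\delta$.
It has at most $n$ nonzero eigenvalues, and they are those of $\Phi\Phi^*$.
Let $\gamma_v$ be the midpoint of a longest subinterval of $[\beta^{2e+2},2\beta^{2e+2}]$ that has no computed eigenvalue in its interior.
This subinterval has length at least $\beta^{2e+2}/(n+1)$.

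Let $\Lambda_+$ be the diagonal matrix of the computed eigenvalues above $\gamma_v$, and let $F_+$ contain the corresponding eigenvectors.
By Weyl's inequality, their number is $m_v$; in particular, $m_v\le\kappa$.
Let $\Psi_v$ be a sufficiently precise rational approximation of $\Xi^{1/2}F_+\Lambda_+^{-1/2}$.
Then $Z_v\Psi_v$ is an isometry up to an error $\delta$, and
$\|J_vZ_v\Psi_v-Z_v\Psi_v\Lambda_+\|=O(\delta)$.
The entries of $\Lambda_+$ exceed $\gamma_v$ by at least $\beta^{2e+2}/(2n+2)$.
By the $\sin\Theta$ theorem~\cite{DK1970} and the choice of $\delta$, we get $\|(I-P_v)Z_v\Psi_v\|=O(\beta)$.
Define $Q_v$ as the polar factor of $P_vZ_v\Psi_v$.
Then $\|Q_v-Z_v\Psi_v\|=O(\beta)$.

This procedure is deterministic and depends only on $v$ and the global parameters.
So it gives the same $Q_v$ whether $v$ is visited as a parent or as a child.
To approximate the three required matrices, replace each $Q_w$ by $Z_w\Psi_w$ and $\Pi$ by $r(A)$.
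The resulting expressions are computable by the first part of the proof.
For a leaf, $Z_v$ is an explicit row and $V_v^*\Pi V_v=\tr\Pi_v$.
\end{proof}

\begin{lem}[local splitting]\label{lem:split}
For every node $v$ there is a computable unitary matrix $S_v=[S_v^+,S_v^\circ,S_v^-]$ of polynomial order, with block sizes found in polynomial time, such that
\[
\|V_vS_v^\circ-Q_v\|=O(\beta),\qquad
\|(I-\Pi)V_vS_v^+\|=O(\beta),\qquad
\|\Pi V_vS_v^-\|=O(\beta).
\]
\end{lem}

\begin{proof}
Write $V\eqdef V_v$.
We first show that $\cK_v$ nearly lies in $\Ran V$; for a leaf this is trivial.
Let $x\in\cK_v$ be a unit vector, and write $x=C_vy$ as in~\eqref{eq:K}.
The restriction of $x$ to a child $w$ is $C_w$ applied to $y$ extended by zero.
So its distance from $\cK_w$ is at most $(\gamma_w/\gamma_v)^{1/2}\le\sqrt2\,\beta$.
Hence $\|(I-VV^*)Q_v\|\le2\beta$.

Let $S^\circ$ be the polar factor of the computed approximation of $V^*Q_v$.
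Then $\|VS^\circ-Q_v\|=O(\beta)$.
Complete $S^\circ$ to a unitary matrix $[S^\circ,S']$, and put $F\eqdef VS'$.
Then $\|Q_v^*F\|=O(\beta)$.
We claim that
\begin{equation}\label{eq:invariant}
\|(I-FF^*)\Pi F\|=O(\beta).
\end{equation}
The orthogonal complement of $\Ran F$ has three parts, and we estimate the component of $\Pi F$ in each of them using~\eqref{eq:K}.
\begin{itemize}
\item Outside $v$, the component is $C_v^*F$. Its norm is at most $\gamma_v^{1/2}+\|Q_v^*F\|=O(\beta)$.
\item The complement of $\Ran V$ in $\bC^v$ is the sum of the spaces $\Ran(I-P_w)$ over the children $w$.
Let $x\in\Ran V$, let $x'\in\cK_w$ be its restriction to $w$, and let $x''$ be the rest.
The restriction of $\Pi x$ to $w$ is $\Pi_wx'+C_wx''$.
The operator $I-P_w$ annihilates the first term and maps the second to a vector of norm at most $\gamma_w^{1/2}\|x\|$.
\item In $\Ran VS^\circ$, the component is $Q_v^*\Pi_vF+O(\beta)$. Here $Q_v^*\Pi_vF=(Q_v^*\Pi_vQ_v)Q_v^*F=O(\beta)$.
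\end{itemize}
This proves~\eqref{eq:invariant}.

Put $\Theta\eqdef F^*\Pi F$.
By~\eqref{eq:invariant}, $\Pi F=F\Theta+O(\beta)$ and
\[
\Theta-\Theta^2=F^*\Pi(I-FF^*)\Pi F=O(\beta^2).
\]
We know $\Theta$ within $O(\beta)$ by Lemma~\ref{lem:local}.
Diagonalize this approximation; its eigenvalues lie within $O(\beta)$ of $0$ or $1$.
Multiplying the two groups of eigenvectors by $S'$ gives $S^-$ and $S^+$.
Finally, we carry out all these operations with error $O(\beta)$ and define $S_v$ as the polar factor of the resulting rational matrix.
Then $S_v$ is exactly unitary and computable, and the estimates are preserved.
\end{proof}

We now define unitary matrices $W_v=[W_v^+,W_v^\circ,W_v^-]$ of order $|v|$.
For a leaf, $W_v\eqdef S_v$.
For an inner node,
\begin{equation}\label{eq:W}
W_v^\circ\eqdef(W_{v_1}^\circ\oplus W_{v_2}^\circ)S_v^\circ,\qquad
W_v^\pm\eqdef\bigl[\,W_{v_1}^\pm\oplus W_{v_2}^\pm,\ (W_{v_1}^\circ\oplus W_{v_2}^\circ)S_v^\pm\,\bigr].
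\end{equation}
Let $W$ be the matrix at the root, and let $o_v$ be the number of columns of $W_v^+$.

\begin{lem}\label{lem:W}
The matrix $W$ satisfies~\eqref{eq:adapted}, and $o_v$ can be found in polynomial time.
\end{lem}

\begin{proof}
The norm of a direct sum is the maximum of the norms.
So Lemma~\ref{lem:split} gives, by induction, $\|W_v^\circ-Q_v\|=O((s+1)\beta)$.
Using that lemma again, we see that each column $x$ of $W_v^+$ satisfies $\|x-\Pi x\|=O((s+1)\beta)$, and each column $x$ of $W_v^-$ satisfies $\|\Pi x\|=O((s+1)\beta)$.
At the root the block $W_v^\circ$ is empty.
Hence~\eqref{eq:adapted} holds with $o$ replaced by the number of columns of $W^+$.
This number equals $o$, because two orthogonal projections at distance less than $1$ have the same rank.
Moreover,
\[
\tr\Pi_v=\tr(W_v^*\Pi_vW_v)=o_v+\tr(Q_v^*\Pi Q_v)+O(n(s+1)\beta).
\]
By Lemma~\ref{lem:local} and the choice of $\beta$, this determines $o_v$ with an error less than $1/2$.
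\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basis}]
It remains to produce the entries and the circuit.
By~\eqref{eq:W},
\[
W_v=(W_{v_1}\oplus W_{v_2})\,\widehat S_v,\qquad \widehat S_v=P'(S_v\oplus I)P'',
\]
where the permutations $P'$ and $P''$ rearrange a bounded number of intervals.
Their lengths are determined by $|v_i|$, $o_{v_i}$, $m_{v_i}$ and the block sizes of $S_v$, so they are found in polynomial time.
Put $\widehat S_v\eqdef S_v$ for a leaf.
Then $W=\widehat S^{(s)}\cdots\widehat S^{(0)}$, where $\widehat S^{(e)}$ acts as $\widehat S_v$ on each node of depth $e$ and as the identity elsewhere.

To compute the $i$th row of $W$, follow the path from the leaf $\{i\}$ to the root.
Each step permutes the entries and mixes only polynomially many of them.
So the row has polynomially many nonzero entries, and we can find all of them.

For the circuit we use reversible computation: a polynomial-time injective map with a polynomial-time inverse has a circuit of polynomial size that leaves the auxiliary qubits clean~\cite[Section 3.2.5]{NC2000}.
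This implements the two permutations in $\widehat S^{(e)}$.
For the middle factor, replace an index by the pair consisting of its node $v$ of depth $e$ and its position in $v$; indices without such a node are flagged and left alone.
From $v$, compute the angles of a Givens factorization of $S_v$, padded with an identity to a common order.
Apply the rotations to the position register, controlled by the digits of the angles~\cite[Section 4.5]{NC2000}.
Then uncompute the angles and restore the index.
Polynomially many digits make the total error at most $\eps$.
All classical computations can read $E$ and $E'$ from a control register.
\end{proof}

\section{The whole spectral decomposition}\label{sec:whole}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Choose a polynomial $t$ such that $\Delta\eqdef2b/2^t\le2^{-p-1}$.
For $0\le m\le2^t$, apply Proposition~\ref{prop:separating} to the interval of length $\Delta/2$ starting at $-b+m\Delta$.
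We obtain increasing points $E_m$ and integers $N_m\eqdef N(E_m)$, each of which is found individually in polynomial time.
Here $N_0=0$, $N_{2^t}=n$ and $E_{m+1}-E_m\le2^{-p}$.
For each $j$, binary search gives the index $m(j)$ with $N_{m(j)}<j\le N_{m(j)+1}$.
Put $\mu_j\eqdef E_{m(j)}$.
This gives (a).

Let $\Pi^{(m)}$ be the spectral projection for $(E_m,E_{m+1})$.
Let $W^{(m)}$ be the matrix from Proposition~\ref{prop:basis}, where $\eps$ is a small constant times $2^{-p}/t$.
Let $F_m$ consist of its first $N_{m+1}-N_m$ columns.
By~\eqref{eq:adapted}, $\|\Pi^{(m)}F_m-F_m\|\le\eps$.
So the polar factor $U_m$ of $\Pi^{(m)}F_m$ is an isometry onto $\Ran\Pi^{(m)}$, and $\|U_m-F_m\|\le2\eps$.
The matrix $U\eqdef[U_0,U_1,\dots]$ is unitary, and
\[
U\diag(\mu_1,\dots,\mu_n)U^*=\sum_mE_m\Pi^{(m)}.
\]
This matrix differs from $A$ by at most $2^{-p}$.
The entry $U_{ij}$ is within $2\eps$ of the entry $(i,j-N_m)$ of $W^{(m)}$, where $m=m(j)$.
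This gives (b).

For (c), first map $|j\rangle$ reversibly to $|j-N_{m(j)}\rangle|m(j)\rangle$.
Next apply $W^{(m)}$ to the first register, controlled by the second.
The values of $m$ label orthogonal subspaces, so the result is within $O(\eps)\|\psi\|$ of
\[
\sum_m\phi_m\otimes|m\rangle,\qquad \phi_m\eqdef\Pi^{(m)}U\psi.
\]
We erase the $t$ bits of $m$, starting with the least significant one.
When bit $i$ is treated, the higher bits determine the number $a\eqdef2^{i+1}\lfloor m/2^{i+1}\rfloor$.
Let $\Pi'$ be the spectral projection for $(E_{a+2^i},E_{a+2^{i+1}})$.
Then $\Pi'\phi_m=\phi_m$ if bit $i$ of $m$ is $1$, and $\Pi'\phi_m=0$ otherwise.
So the unitary operator $\Pi'\otimes\mathrm{NOT}+(I-\Pi')\otimes I$, controlled by the higher bits, clears bit $i$.

Let $W'$ be adapted to $\Pi'$ as in Proposition~\ref{prop:basis}.
We implement this operator within $O(\eps)$ by applying $W'^*$, flipping the bit if the index is at most $N_{a+2^{i+1}}-N_{a+2^i}$, and applying $W'$.
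After $t$ steps the state is within $O(t\eps)\|\psi\|$ of $\sum_m\phi_m\otimes|0\rangle=(U\psi)\otimes|0\rangle$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:evolution}]
Take a decomposition $\widetilde A=U\diag(\mu_j)U^*$ with a larger precision parameter.
Apply $U^*$, compute $\mu_j$ reversibly, multiply by $e^{it\mu_j}$, uncompute $\mu_j$, and apply $U$.
The inequality $\|e^{itA}-e^{it\widetilde A}\|\le|t|\,\|A-\widetilde A\|$ shows that $p+O(\log(2+|t|))$ digits suffice.

If $A\ge0$, replace $\mu_j$ by $\max\{\mu_j,0\}$, which at most doubles the error.
Then use the phases $e^{it\sqrt{\mu_j}}$, or rotate an additional qubit by the angle $\arccos e^{-t\mu_j}$.
The errors are controlled by $\|\sqrt A-\sqrt{\widetilde A}\|\le\|A-\widetilde A\|^{1/2}$ and $\|e^{-tA}-e^{-t\widetilde A}\|\le t\|A-\widetilde A\|$.
\end{proof}

\section{Toeplitz matrices with piecewise analytic symbols}\label{sec:toeplitz}

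The following lemma is the familiar approximation by exponential sums.
Here the constants depend on $f$.

\begin{lem}\label{lem:expsum}
Let $f$ be effectively piecewise analytic.
For each $q$ there are $O(q^2)$ computable numbers $\xi_\nu$ and $\zeta_\nu$, with $|\zeta_\nu|\le1$, such that
$f_m=\sum_\nu\xi_\nu\zeta_\nu^m+O(2^{-q})$ uniformly in $m\ge0$.
\end{lem}

\begin{proof}
In $f_m=\frac1{2\pi}\int_0^{2\pi}f(x)e^{-imx}\,dx$, replace each interval of the partition by two segments that meet halfway between its midpoint and the lower vertex of its rhombus.
In the lower half of the rhombus, the integrand is holomorphic and bounded uniformly in $m\ge0$.
Discard the pieces of length $2^{-q}$ at the real endpoints.

On the remaining path, the distance from the boundary of the half-rhombus is at least a constant times the distance from the nearer real endpoint.
So we can cut the path into $O(q)$ segments, such that for a segment of length $l$ the concentric disk of radius $4l$ lies in the half-rhombus.
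On each segment, interpolate the integrand at $q$ equally spaced nodes $x_\nu$.
By Hermite's remainder formula, the error is $O(3^{-q})$.
Integrating the interpolants gives the claim, with $\zeta_\nu=e^{-ix_\nu}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}, parts (i) and (ii)]
Part (i), also with added entries, follows from Proposition~\ref{prop:selfsimilar} and Theorem~\ref{thm:criterion}.

For (ii), let $A$ be the hermitian Toeplitz matrix with entries $\sum_\nu\xi_\nu\zeta_\nu^{i-j}$ for $i>j$ and with $\operatorname{Re}\sum_\nu\xi_\nu$ on the diagonal.
Then $\|A-T_n(f)\|=O(n2^{-q})$.
Halve the intervals repeatedly; at most two lengths occur at each depth.
For an interval of length $\ell$, let $A_v$ be the section of $A$, and let $X_v$ have the columns $[\zeta_\nu^{\,i}]_{i=1}^\ell$ and $[\overline{\zeta_\nu}^{\,\ell-i}]_{i=1}^\ell$.
The identity $\zeta_\nu^{\ell_1+i-j}=\zeta_\nu^{\,i}\,\zeta_\nu^{\ell_1-j}$ shows that~\eqref{eq:hier} holds, with computable generators that depend only on the lengths.
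So $A$ is self-similar with computable generators.
Apply Proposition~\ref{prop:selfsimilar}, Theorem~\ref{thm:criterion} and Remark~\ref{rem:approx}.
\end{proof}

\section{Counting the eigenvalues of quasiperiodic matrices}\label{sec:counting}

The section of $H(x)$ with indices $j,\dots,j+\ell-1$ is $H_\ell(x+j\theta)$.
We recall the Denjoy--Koksma inequality~\cite[Chapter VI]{H1979}.
If $\varphi$ is a $1$-periodic function of bounded variation and $q$ is the denominator of a convergent of $\theta$, then
$\bigl|\sum_{j=0}^{q-1}\varphi(x+j\theta)-q\int_0^1\varphi\bigr|\le\Var\varphi$ for every $x$.
Indeed, the points $x+j\theta$ lie one in each of $q$ equal closed arcs that cover the circle; this is also true for rational $\theta$.

By the greedy algorithm, every integer $L\le q_K$ is a sum of at most $\sigma$ of the numbers $q_0,\dots,q_K$.
Hence
\begin{equation}\label{eq:DK}
\Bigl|\sum_{j=0}^{L-1}\varphi(x+j\theta)-L\int_0^1\varphi\Bigr|\le\sigma\Var\varphi\qquad(L\le q_K).
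\end{equation}

\begin{lem}\label{lem:variation}
For each $m$ and all but finitely many $E$, the variation of $x\mapsto N_m(x,E)$ over a period is at most $4mg$.
\end{lem}

\begin{proof}
If $E$ is not an eigenvalue of $H_m(0)$, then $\det(H_m(x)-E)$ is a nonzero trigonometric polynomial of degree at most $mg$.
It has at most $2mg$ zeros in a period, counted with multiplicities.
Between the zeros, $N_m(x,E)$ is constant.
On each side of a zero, its jump is at most the dimension of the kernel of $H_m(x)-E$, and this dimension is at most the multiplicity of the zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counting}]
The counting functions are left-continuous in $E$.
So we may assume that Lemma~\ref{lem:variation} applies to $E$ for every $m\le\ell$.
Choose $h$ with $2^{h-1}\le\ell<2^h$.
For $t$ uniformly distributed in $\{0,\dots,2^h-1\}$, call an interval of integers \emph{dyadic} if it has the form $[t+i2^r,t+(i+1)2^r)$ with $i\in\bZ$ and $0\le r\le h$.

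The maximal dyadic intervals contained in $[0,\ell)$ form a partition of $[0,\ell)$.
They have $r<h$, and there are at most two of each length.
Removing the entries that cross one cut is a hermitian perturbation with at most $d$ positive and at most $d$ negative eigenvalues.
It changes the counting function by at most $d$.
Therefore
\begin{equation}\label{eq:cut}
\Bigl|N_\ell(x,E)-\sum_{[j,j+2^r)\text{ maximal}}N_{2^r}(x+j\theta,E)\Bigr|\le2hd.
\end{equation}

Fix an interval $[j,j+2^r)\subset[0,\ell)$.
With probability $2^{-r-1}$ it is the left half of a dyadic interval, and then it is maximal exactly when $j+2^{r+1}>\ell$.
With probability $2^{-r-1}$ it is the right half of a dyadic interval, and then it is maximal exactly when $j<2^r$.
So the expectation of the sum in~\eqref{eq:cut} is
\[
\sum_{r=0}^{h-1}2^{-r-1}\Bigl(\sum_{j\in I_r}N_{2^r}(x+j\theta,E)+\sum_{j\in I_r'}N_{2^r}(x+j\theta,E)\Bigr),
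\]
where $I_r$ and $I_r'$ are intervals of integers, of length at most $\ell$, that do not depend on $x$.
By~\eqref{eq:DK} and Lemma~\ref{lem:variation}, each inner sum is within $4\cdot2^rg\sigma$ of a number independent of $x$.
Thus $N_\ell(x,E)$ is within $h(4g\sigma+2d)$ of a number independent of $x$.
It remains to note that $h\le\log_2(2\ell)$.
\end{proof}

Put $u_\ell(x)\eqdef\log|\det(H_\ell(x)-z)|$, and let $b\ge\sup_x\|H(x)\|$.

\begin{cor}[flatness of the determinant]\label{cor:flat}
For $\ell\le q_K$, nonreal $z$, and all real $x$ and $x'$,
\[
|u_\ell(x)-u_\ell(x')|\le\Lambda\eqdef2(8g\sigma+4d)\log_2(2q_K)\log\frac{|z|+b}{|\Im z|}.
\]
\end{cor}

\begin{proof}
Write $u_\ell(x)=\int\log|E-z|\,dN_\ell(x,E)$, subtract the same formula for $x'$, and integrate by parts.
The variation of $\log|E-z|$ on $[-b,b]$ is at most $2\log((|z|+b)/|\Im z|)$.
\end{proof}

\section{Renormalization of quasiperiodic matrices}\label{sec:renorm}

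In the next lemma and proposition, $\theta=[0;c_1,\dots,c_K]$ is rational with partial quotients given in unary, and $z$ is a nonreal number in $\mathbb Q(i)$.
Thus $\Lambda$ is polynomial.

For any interval $v$, let $A_v$ be the section on $v$.
Let $X_v$ consist of the coordinate vectors of the first $d$ and the last $d$ indices of $v$, with zero columns for the indices that do not exist.
Since the bandwidth is $d$, the union of \emph{any} two adjacent intervals satisfies~\eqref{eq:hier} with computable generators.
We write $M_\ell(x)$ for $M_v(z)$ when $A_v=H_\ell(x)$.
The \emph{data} of this section are the pair $(u_\ell(x),M_\ell(x))$.

\begin{lem}[interpolation]\label{lem:interp}
Let $\ell\le q_K$, and let $I$ be an interval with center $x_0$ and radius at most $4/\ell$.
There is a moderate number $\Gamma$, independent of $P$, with the following property.
For each $P$ there is an odd $m$, polynomial also in $P$, such that the data at the $m$ Chebyshev nodes of $I$, known within $\eps$, yield in polynomial time the data at any given point of $I$ within $m\Gamma(\eps+2^{-P})$, provided that this bound is less than $1$.
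\end{lem}

\begin{proof}
The center $x_0$ is one of the nodes.
Consider
\[
\Phi(x)\eqdef e^{2(u_\ell(x)-u_\ell(x_0))}\,\bigl(1,M_\ell(x)\bigr).
\]
The factor $e^{2u_\ell(x)}$ is the determinant times its conjugate, and the entries of $M_\ell(x)$ are cofactors divided by the determinant.
Hence the components of $\Phi$ are trigonometric polynomials of degree at most $2\ell g$.
By Corollary~\ref{cor:flat}, they are bounded on the whole real line by the moderate number $\Gamma_0\eqdef e^{2\Lambda}(1+|\Im z|^{-1})$, and the first component is at least $e^{-2\Lambda}$.

By Bernstein's inequality, their $m$th derivatives are bounded by $(4\pi\ell g)^m\Gamma_0$.
So Chebyshev interpolation on $I$ has error at most $2(8\pi g)^m\Gamma_0/m!$, which is less than $2^{-P}$ for a polynomial $m$.
The Lebesgue constant of these nodes is at most $2m$.
Passing from the data to $\Phi$, and back by a division and a logarithm, multiplies small errors by a moderate factor that does not depend on $m$ or $P$.
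\end{proof}

\begin{prop}\label{prop:qp}
The matrices $H_n(x)$ with such rational frequencies are accessible.
\end{prop}

\begin{proof}
We use the tree obtained by repeated halving.
It suffices to compute the data of $H_\ell(x_0)$ for rational $x_0$ and $\ell\le n$.

\emph{Reduction to the denominators.}
Write $\ell=tq_K+\ell'$ with $0\le\ell'<q_K$.
Since $q_K\theta$ is an integer, the first $t$ sections of length $q_K$ are equal.
We glue them by repeated doubling, using~\eqref{eq:glue}.
The remaining part splits into at most $\sigma$ sections whose lengths are among the $q_i$.
So it suffices to compute the data of $H_{q_i}(x_0)$ for $0\le i\le K$ and any given rational $x_0$.

\emph{Nested intervals.}
Put $\delta_{-1}\eqdef1$, $\delta_0\eqdef\theta$ and $\delta_{i+1}\eqdef\delta_{i-1}-c_{i+1}\delta_i$.
Then $q_i\theta\equiv\pm\delta_i$ modulo $1$, $0<\delta_{i-1}\le1/q_i$ for $0\le i\le K$, and $\delta_K=0$.
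Let $I_i$ be the closed interval with center $x_0$ and radius
\[
\rho_i\eqdef\sum_{j=i-1}^{K}\delta_j\le\sum_{j=i}^K\frac1{q_j}\le\frac4{q_i}.
\]
The last inequality holds because $q_{j+2}\ge2q_j$.
For $i=0,1,\dots,K$, we tabulate the data of $H_{q_i}(x)$ at the Chebyshev nodes of $I_i$.
For $i=0$ they are explicit.

Recall that $q_{i+1}=c_{i+1}q_i+q_{i-1}$, with $q_{-1}=0$.
So $H_{q_{i+1}}(x)$ is glued from the sections
\[
H_{q_i}(x+tq_i\theta)\quad(0\le t<c_{i+1})\qquad\text{and}\qquad H_{q_{i-1}}(x+c_{i+1}q_i\theta),
\]
the last one being absent for $i=0$.
Modulo $1$, all these shifts have absolute value at most $c_{i+1}\delta_i\le\delta_{i-1}$.
Since $\rho_{i+1}+\delta_{i-1}=\rho_i$, for $x$ in $I_{i+1}$ all the phases lie in $I_i$, which is contained in $I_{i-1}$ when $i\ge1$.
We obtain the data of these sections from the two previous tables by Lemma~\ref{lem:interp}.
Then we apply~\eqref{eq:glue} at most $c_{i+1}$ times.

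\emph{Errors.}
Work with rounding errors at most $2^{-P}$.
Let $\eps_i$ be the maximal error in the tables with indices up to $i$.
Lemma~\ref{lem:interp} and the stability of~\eqref{eq:glue} give $\eps_{i+1}\le m\Gamma_1(\eps_i+2^{-P})$, where $\Gamma_1$ is moderate and independent of $P$.
Hence $\eps_K\le(2m\Gamma_1)^{K}2^{-P}$.
Since $m$ is polynomial in $P$, a polynomial value of $P$ makes this less than $2^{-p}$, and keeps all intermediate errors in the range where the estimates apply.
The tables have polynomial size and contain the point $x_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}, part (iii)]
For rational frequencies, also with added entries, combine Propositions~\ref{prop:qp} and~\ref{prop:selfsimilar} with Theorem~\ref{thm:criterion}.
If $\theta$ is tame, replace it by its $K$th convergent.
This changes $\theta$ by at most $q_K^{-2}\le2^{1-K}$, and it changes $H_n(x)$ by at most a moderate number times $2^{-K}$.
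So a polynomial $K$ suffices.
The partial quotients $c_1,\dots,c_K$ then have polynomial length in unary, and Remark~\ref{rem:approx} applies.
\end{proof}

By Remark~\ref{rem:approx}, the coefficients of the $a_r$ and the added entries may also be computable numbers instead of elements of $\mathbb Q(i)$.

\begin{proof}[Proof of Corollary~\ref{cor:spectrum}]
The operator $\widetilde H(x)\eqdef(H(x)-E)^2$ is quasiperiodic, with bandwidth $2d$ and computable coefficients.
The least point $\omega$ of the spectrum of $\widetilde H(0)$ is the square of the required distance.
Below, $C$ denotes moderate numbers that do not depend on $L$.
Given $L$, choose the first $K$ with $q_K\ge L$, and put $n\eqdef L+q_K$.
We claim that
\begin{equation}\label{eq:section}
\omega\le\lambda_1(\widetilde H_n(0))\le\omega+C/L.
\end{equation}
The first inequality is the variational principle.

For the second, take a finitely supported unit vector $\psi$ with $\langle\widetilde H(0)\psi,\psi\rangle\le\omega+1/L$.
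Cut it along a grid of step $L$ with a uniformly random offset.
Two indices at distance at most $2d$ are separated with probability at most $2d/L$.
So the expected sum of the quadratic forms of the pieces is at most $\omega+C/L$.
Thus $\lambda_1(\widetilde H_L(x'))\le\omega+C/L$ for some $x'$.
Some point $j\theta$ with $0\le j<q_K$ lies within $2/q_K$ of $x'$ modulo $1$.
The matrix $\widetilde H_L(x)$ is Lipschitz in $x$, and $\widetilde H_L(j\theta)$ is a principal submatrix of $\widetilde H_n(0)$.
This proves~\eqref{eq:section}.

Take $L$ a sufficiently large multiple of $C4^p$.
Then $\log n$ is polynomial, because $\theta$ is tame.
Compute $\lambda_1(\widetilde H_n(0))$ by Theorem~\ref{thm:classes}, and take the square root.
\end{proof}

\begin{remark}
The cost depends polynomially on the partial quotients, not on their logarithms.
So frequencies such as $\theta=1/n$, which give slowly varying coefficients, are not covered.
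We also make no claim about several frequencies or about non-hermitian matrices.
\end{remark}

\section{Two-level matrices}\label{sec:twolevel}

A rule is a machine with two counters modulo $n$, and we use the usual multiplication by repeated addition~\cite{M1967}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By padding, there is a PSPACE-complete language accepted by a deterministic Turing machine in linear space.
Encode its tape, with the head position and an end marker, as a cyclic binary word.
Sweeping around this word, we simulate the machine by a finite automaton with a queue of $N$ bits, where $N$ is linear in the length of the input.
At each step the automaton removes the first bit, changes its state, and appends one bit.

Put $n\eqdef2^N$.
Store the queue as a number $x$ in $\{0,\dots,n-1\}$, with the first bit most significant, and let $y=0$.
One step of the automaton is carried out as follows.
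\begin{itemize}
\item While $x\ne0$, decrease $x$ by $1$ and increase $y$ twice by $1$. Record in the finite state whether $y$ becomes $0$ after one of the increments.
\item Now $y$ is twice the old value of $x$, modulo $n$, and the record is the first bit of the queue. Update the state of the automaton, and add the new bit to $y$.
\item While $y\ne0$, decrease $y$ by $1$ and increase $x$ by $1$.
\end{itemize}
On acceptance, clear both counters and stop at a vertex $v_*$ that has no successor.
These instructions form a rule that does not depend on $n$.

Let $v_0$ be the vertex of the initial configuration.
Each vertex has at most one successor, and $v_*$ has none.
So the property ``the sequence of successors reaches $v_*$'' is the same at both ends of every edge.
Thus $v_0$ and $v_*$ lie in the same component of $\Gamma_n$ if and only if the input is accepted.
Equivalently, joining them by an edge of weight $\alpha$ gives the same multiplicity of the eigenvalue $0$ for $\alpha=0$ and for $\alpha=1$.

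The graph has $V=|\Sigma|n^2$ vertices and integer weights.
A real unit vector with zero mean on a component takes there two values that differ by at least $V^{-1/2}$.
Applying the Cauchy--Schwarz inequality along a path between them, we see that the nonzero laplacian eigenvalues are at least $V^{-2}$.
So, with $p=O(N)$, we can decide whether $\lambda_j=0$.
Binary search in $j$ finds both multiplicities with $O(N)$ queries.
\end{proof}

\end{document}
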